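# Minimax Feature Screening on Restricted Mean Survival Time Without Marginal Signals, an Index or Independent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for nonparametric screening with survival data usually require every relevant feature to have a marginal effect, and censoring to be independent or correctly modelled. This paper removes both requirements and finds the smallest effect that can then be detected. We study additive threshold models, in which, for each time and each risk level, some additive score separates the patients above that level from those below it. The class contains transformation models with unknown error law, additive hazards models and additive quantile models, and it assumes no index or link. The features may have any joint distribution, and censoring may depend on all of them. We construct a polynomial-time estimator of the conditional survival function with the minimax squared error $(\log p/n)^{1/2}$. The resulting screening rule keeps no feature outside the model, and keeps every feature whose conditional effect on restricted mean survival time exceeds a multiple of $(\log p/n)^{1/4}$. No procedure can improve this fourth-root order. When the model has a possibly time-varying index and an unknown link, a second step reaches the optimal order $(\log p/n)^{1/2}$, provided that the effects have bounded complexity or $\log p\ge n^{1/3}$. The main tool is an energy inequality for martingale residuals that needs no model for the censoring.

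## 1 Introduction

Genomic studies of survival measure far more features than patients. The features are strongly correlated, their effects are often non-monotone, and loss to follow-up can depend on the same biology as death. Chen, Lam and Liu (2023) proposed to screen such data by comparing the restricted mean survival time (RMST) in the strata $\{X_j\ge x\}$ and $\{X_j<x\}$ with the overall RMST. Their guarantee assumes independent censoring and a marginal signal in every active feature. For correlated features they give an iterative procedure, supported by simulations, and they name general censoring and joint screening as directions for further work.

These restrictions are common. Marginal screeners need a marginal signal and restrict the censoring (Gorst-Rasmussen and Scheike, 2013; Song et al., 2014; Chen, Peng and Zhou, 2026). Joint methods allow covariate-dependent censoring, but they fix a model and impose eigenvalue conditions on the design. Examples are Huang et al. (2013) for the Cox model, and Zheng, Peng and He (2018) and He et al. (2022) for quantile regression. With an unknown transformation and error law, the estimator of Khan and Tamer (2007) solves a nonconvex problem in fixed dimension. For uncensored responses, polynomial-time prediction under an arbitrary design is possible with an unknown monotone link (Kalai, 2004; Kalai and Sastry, 2009; Hu, Tian and Yang, 2024). Klivans and Meka (2017) obtain squared error $(\log p/n)^{1/2}$ with a known link. These prediction results assume a single index.

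We start by asking when threshold stratification is certain to reveal an association, whatever the distribution of the features. It is certain to do so exactly when every risk level is cut out by an additive score. We then solve the screening problem on a quantitative version of this class. For $n^2\le p\le e^n$, the smallest detectable conditional effect on RMST has the following order.

| Failure time model | Detection threshold |
|---|---|
| Unrestricted | Effects of constant size can be missed |
| Additive threshold | $(\log p/n)^{1/4}$ |
| Additive index with unknown link (Corollary 2) | $(\log p/n)^{1/2}$ |

Both rates are attained in polynomial time, for every design and every conditionally independent censoring law satisfying a positivity condition. Both lower bounds already hold with independent features and no early censoring. Collinearity and covariate-dependent censoring therefore cost at most a constant factor.

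Several ingredients are borrowed. Our forecasting rule adapts defensive forecasting and online multicalibration (Vovk, Takemura and Shafer, 2005; Hébert-Johnson et al., 2018; Gupta et al., 2022). Solving martingale equations forward along a grid is an idea of Peng and Huang (2008). The second step uses approximate balancing (Zhang and Zhang, 2014; Athey, Imbens and Wager, 2018). The new difficulty is that the model orders survival probabilities, whereas censored residuals measure hazards, which it need not order. Lemma 3 connects the two by an argument modelled on the relative entropy method of Dafermos (1979).

Section 2 introduces the model and the estimator. Section 3 gives the screening procedures and the lower bounds. Section 4 checks the conditions in standard models, and Section 5 discusses limitations. The appendix contains the proofs.

## 2 Additive Threshold Models

Let $T$ be the failure time, $C$ the censoring time and $X\in\mathbb R^p$ the features. We observe $3n$ independent copies of $(X,Y,\Delta)$, where $Y=\min(T,C)$, $\Delta=1(T\le C)$ and $n,p\ge2$. They are split into groups $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of size $n$. Time is scaled so that the restriction time is 1. Put
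$$N(t)=1(Y\le t,\Delta=1),\qquad R(t)=1(Y\ge t),\qquad \pi(t,x)=P(Y\ge t\mid X=x).$$
Write $\lambda$, $\Lambda$ and $S=e^{-\Lambda}$ for the conditional hazard, cumulative hazard and survival function. The average hazard is $z(t,x)=\Lambda(t,x)/t$, and the conditional RMST is $\mu(x)=\int_0^1S(t,x)\,dt$.

Following the leave-one-covariate-out approach (Lei et al., 2018), we measure the effect of feature $j$ by
$$u_j=\inf_m E|\mu(X)-m(X_{-j})|,\qquad v_j=\inf_m\big[E\{\mu(X)-m(X_{-j})\}^2\big]^{1/2},$$
where $m$ ranges over all measurable functions of the other features. Thus $u_j\le v_j$. Both can be large when $X_j$ is marginally independent of $T$.

For a bounded function $q$, let
$$d_j(q)=\int\Big\{\big|E(q\mid X_j\ge x)-Eq\big|+\big|E(q\mid X_j<x)-Eq\big|\Big\}\,dF_j(x),$$
where $F_j$ is the law of $X_j$ and empty strata contribute zero. For $q=\mu$ this is the measure of Chen, Lam and Liu with a common restriction time. Call a function *additive* if it has the form $f_0+\sum_jf_j(x_j)$. The next statement is an instance of the familiar duality between weak learning and separation.

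**Proposition 1.** *For a function $q$ on a finite set $\mathcal X\subset\mathbb R^p$, the following are equivalent.*

*(a) Under every distribution on $\mathcal X$ for which $q(X)$ is not constant, some $d_j(q)$ is positive.*

*(b) For every $c$, some additive function is positive on $\{q>c\}$ and negative on $\{q<c\}$.*

We impose (b) on $z(t,\cdot)$, or equivalently on $S(t,\cdot)$, together with a margin and smoothness in $(t,c)$. Let $\mathcal A$ be the Banach space of tuples $f=(f_0,f_1,\dots,f_p)$, with $f_0\in\mathbb R$ and each $f_j$ of bounded variation, under the norm
$$\|f\|=|f_0|+\sum_{j=1}^p\|f_j\|,\qquad \|f_j\|=|f_j(-\infty)|+\mathrm{TV}(f_j).$$
We write $f(x)=f_0+\sum_jf_j(x_j)$. Components may be non-monotone and may jump.

**Condition 1.** *$T$ and $C$ are independent given $X$. For known constants $B$ and $\kappa>0$, we have $\lambda(t,x)\le B$ on $[0,1]$ and $\pi(1,x)\ge\kappa$.*

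**Condition 2** (Additive threshold model). *There is a $C^2$ map $a:[0,1]\times[0,B]\to\mathcal A$, whose derivatives of orders 0, 1 and 2 have norm at most $K$, such that for almost every $x$, all $t\in(0,1]$ and all $c$,*
$$a\{t,z(t,x),x\}=0,\qquad \partial_ca(t,c,x)\le-1 .$$

Thus $z(t,x)>c$ exactly when the additive score $a(t,c,x)$ is positive. The score is unknown, and it may change with both time and level. Fix one such $a$, and let $\theta_j=\sup_{t,c}\|a_j(t,c)\|$ be the size of its $j$th component. A feature with $\theta_j=0$ is outside the model.

Let $L\ge\log(np)$ and $\epsilon=(L/n)^{1/2}$, and assume $\epsilon\le1$. Until Section 3.2 one may take $L=\log(np)$. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $(B,K,\kappa)$. We write $\|\phi\|_2^2=E\int_0^1\phi(t,X)^2dt$. Expectations of fitted functions are over a new $X$, with the fit held fixed.

Divide each of $[0,1]$ and $[0,B]$ into $n$ equal cells, closed on the right, with 0 in the first cell. Let $\lceil t\rceil$ and $\lceil c\rceil$ denote right endpoints of cells. A *grid interval* is a union of consecutive cells, and the *grid times* are $1/n,\dots,1$. Define
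$$\mathcal S_j=\{1(x_j\ge X_{ij}):i\in\mathcal I_0\},\qquad \mathcal S=\{1\}\cup\mathcal S_1\cup\dots\cup\mathcal S_p,$$
$$\mathcal H=\{\pm1_I(t)1_J(c)\chi(x):\ I,J\text{ grid intervals},\ \chi\in\mathcal S\}.$$
Given residuals $r_l(h)$ from earlier subjects, set
$$\nu_i(h)\propto\exp\Big\{\epsilon\sum_{l<i}r_l(h)\Big\},\qquad \sum_h\nu_i(h)=1,\qquad W_i=\sum_h\nu_i(h)h. \tag{1}$$

**Algorithm 1** (Iterated stratification). For the subjects $i=1,\dots,n$ of $\mathcal I_1$:

1. Form $W_i$ by (1) over $\mathcal H$.
2. For any $x$, construct $\Lambda_i(t,x)=\int_0^t\lambda_i$ one time cell after another. On the cell with left endpoint $t'$, put $\zeta_i(t,x)=\Lambda_i(t',x)/t'$, with $0/0=0$, and
$$\lambda_i(t,x)=B\cdot1\big[W_i\{t,\zeta_i(t,x),x\}>0\big].$$
3. Record $r_i(h)=\int_0^1h\{t,\zeta_i(t,X_i),X_i\}\{dN_i(t)-R_i(t)\lambda_i(t,X_i)\,dt\}$.

Output $\hat\Lambda=n^{-1}\sum_i\Lambda_i$, $\hat z=\hat\Lambda/t$ and $\hat S=e^{-\hat\Lambda}$.

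The algorithm raises the fitted hazard in strata with more deaths than predicted and lowers it elsewhere. Its cost is $p$ times a polynomial in $n$. Let $\hat z^{(j)}$ be its output when $\mathcal S_j$ is removed from $\mathcal S$. This function does not depend on $x_j$.

**Theorem 1.** *Under Conditions 1 and 2, with probability at least $1-e^{-L}$,*
$$\|\hat z-z\|_2^2+\sup_{t\le1}E\{\hat S(t,X)-S(t,X)\}^2\lesssim\epsilon,$$
*and $\|\hat z^{(j)}-z\|_2^2\lesssim\epsilon+\theta_j$ for every $j$.*

## 3 Sure Screening Using Conditional RMST Effects

### 3.1 Screening by Deletion

We rank the features by how much the fit changes when they are removed:
$$\hat D_j=\frac1n\sum_{i\in\mathcal I_2}\int_0^1\{\hat z^{(j)}(t,X_i)-\hat z(t,X_i)\}^2dt,\qquad \hat{\mathcal M}=\{j:\hat D_j\ge\gamma_n\}.$$

**Theorem 2.** *Under Conditions 1 and 2, there is $A=A(B,K,\kappa)$ such that, with probability at least $1-e^{-L}$, for every $j$,*
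$$v_j^2\le A(\hat D_j+\epsilon),\qquad \hat D_j\le A(\theta_j+\epsilon).$$

**Corollary 1** (Sure screening without false discoveries). *If $\gamma_n\ge2A\epsilon$, then on the same event*
$$\{j:v_j^2\ge A(\gamma_n+\epsilon)\}\subset\hat{\mathcal M}\subset\{j:\theta_j\ge\epsilon\},\qquad|\hat{\mathcal M}|\lesssim1/\epsilon .$$

With $L=\log(np)$ and $\gamma_n=2A\epsilon$, the rule keeps every effect above a multiple of $\{\log(np)/n\}^{1/4}$. If all features in the model have such effects, selection is exact.

### 3.2 Refined Screening for Index Models

Smaller effects can be found when the score depends on the level only through its intercept.

**Condition 3.** *In Condition 2, $a(t,c)=\eta(t)-g(t,c)$, where $\eta(t)\in\mathcal A$ and $g$ is a real $C^4$ function whose derivatives of orders $0$ to $4$ are bounded by $K$.*

This says that $g\{t,z(t,x)\}=\eta_0(t)+\sum_j\eta_j(t,x_j)$, with $g$ and all components unknown.

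We first estimate contrasts of the hazard. A *contrast* is a collection of functions $\omega_i:[0,1]\to[-1,1]$, $i\in\mathcal I_2$, determined by $\mathcal I_0$, $\mathcal I_1$ and the features in $\mathcal I_2$. Its value is
$$\Theta(\omega)=\frac1n\sum_{i\in\mathcal I_2}\int_0^1\omega_i(t)\lambda(t,X_i)\,dt.$$

**Algorithm 2** (Balancing the risk sets). For the subjects $i=1,\dots,n$ of $\mathcal I_2$:

1. Form $W_i$ by (1) over $\mathcal H_2=\{hh':h,h'\in\mathcal H\}$.
2. Put $w_i(t)=\kappa^{-1}1\big[\omega_i(t)W_i\{t,\hat z(t,X_i),X_i\}>0\big]$.
3. Record $r_i(h)=\int_0^1\omega_i(t)h\{t,\hat z(t,X_i),X_i\}\{1-w_i(t)R_i(t)\}\,dt$.

Output $\hat\Theta(\omega)=n^{-1}\sum_i\int_0^1\omega_iw_i\,dN_i$.

Next we choose contrasts that isolate feature $j$. Let $\mathcal F_j$ be a set of at most $e^L$ candidate shapes $f:\mathbb R\to[-1,1]$, constructed from $\mathcal I_0$. Its approximation error is
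$$\alpha_j=\sup_t\min_{f\in\mathcal F_j}E|\eta_j(t,X_j)-Kf(X_j)|.$$
Write $\langle\omega,\phi\rangle=n^{-1}\sum_{i\in\mathcal I_2}\omega_i\phi(X_i)$, and regard $f$ as a function of $x_j$. For each grid time $s$, let $\omega^{j,s,f}$ maximize $\langle\omega,f\rangle$ over $\omega\in[-1,1]^n$ subject to
$$\big|\langle\omega,1_J\{\hat z^{(j)}(s,\cdot)\}\chi\rangle\big|\le4\epsilon,\qquad \langle\omega,1_J\{\hat z^{(j)}(s,\cdot)\}f\rangle\ge-4\epsilon, \tag{2}$$
for all grid intervals $J$ and all $\chi\in\mathcal S\setminus\mathcal S_j$. This linear program is feasible because $\omega=0$ satisfies (2). Ties are broken by a fixed measurable rule. The first constraint removes the other features, and the second stops the unknown slope of the link from cancelling the signal. Define
$$\hat D_j^+=\hat D_j+\frac1n\sum_s\max_{f\in\mathcal F_j}\big|\hat\Theta(\omega^{j,s,f}1_{[0,s]})\big|.$$

**Theorem 3.** *Under Conditions 1–3, with probability at least $1-e^{-L}$, for every $j$,*
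$$u_j\lesssim\hat D_j^++\alpha_j+\epsilon,\qquad \hat D_j^+\lesssim\theta_j+\epsilon .$$

**Corollary 2.** *Assume Conditions 1–3. In each case below, $L$, the sets $\mathcal F_j$ and constants $A_1,A_2$ can be chosen so that, with probability at least $1-2e^{-L}$,*
$$\{j:u_j\ge A_2\epsilon\}\subset\{j:\hat D_j^+\ge A_1\epsilon\}\subset\{j:\theta_j\ge\epsilon\}.$$

*(a) Suppose each $\eta_j(t,\cdot)/K$ is a sum of at most $D$ terms $b\phi(x)1(x\in H)$. Here $|b|\le1$, $\phi$ belongs to a known list of $D$ functions bounded by 1, and $H$ is $\mathbb R$ or an unknown upper half-line. For fixed $D$, we have $\epsilon\asymp\{\log(np)/n\}^{1/2}$ and the procedure takes polynomial time. The constants may depend on $D$.*

*(b) For arbitrary components, $\epsilon\asymp\{\log(np)/n\}^{1/2}+n^{-1/3}$. If $\log p\ge n^{1/3}$, the first term dominates and the time is polynomial in $n$ and $p$.*

Case (a) covers splines and effects with finitely many unknown change points. Algorithm 2 also recovers the marginal quantities used by Chen, Lam and Liu, for which stratified Kaplan–Meier estimates can be inconsistent under Condition 1.

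**Corollary 3.** *For $\chi\in\mathcal S$, put $\omega_i(t)=\chi(X_i)\int_t^1\hat S(r,X_i)\,dr$ and*
$$\hat m(\chi)=\frac1n\sum_{i\in\mathcal I_2}\chi(X_i)\int_0^1\hat S(t,X_i)\{1+\hat\Lambda(t,X_i)\}\,dt-\hat\Theta(\omega).$$
*Under Conditions 1–3, with probability at least $1-e^{-L}$, we have $\max_\chi|\hat m(\chi)-E\{(T\wedge1)\chi(X)\}|\lesssim\epsilon$.*

### 3.3 Optimality

**Theorem 4.** *There are absolute constants $B,K,\kappa,c_0>0$ with the following property. Let $n\to\infty$ with $n^2\le p\le e^n$, and let $\tilde{\mathcal M}$ be any procedure returning at most $p^{1/2}$ features. In each of cases (a)–(c), there are distributions and features $j_0$ for which $P(j_0\in\tilde{\mathcal M})\to0$.*

*(a) Conditions 1 and 2 hold, and $v_{j_0}\ge u_{j_0}\ge c_0(\log p/n)^{1/4}$.*

*(b) Conditions 1–3 hold, the only nonzero component is a step function with one jump, and $u_{j_0}\ge c_0(\log p/n)^{1/2}$.*

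*(c) Condition 1 holds, $T$ depends on two features, and $u_{j_0}\ge c_0$.*

*Moreover, for any estimator $\tilde\mu$, some distribution satisfying Conditions 1–3 gives $E\{\tilde\mu(X)-\mu(X)\}^2\ge c_0(\log p/n)^{1/2}$ with probability at least $1/2-o(1)$.*

The fourth root in (a) arises because, without an index, one feature can rescale the combined effect of many features that are each too weak to detect.

## 4 Examples

In these examples the functions are smooth in time, and the additive components have bounded total norm in $\mathcal A$.

**Example 1** (Transformation models). Let $\Lambda(t,x)=G\{te^{\xi(t,x)}\}$, where $\xi(t,\cdot)$ is additive and $G$ is an unknown smooth function with $G(0)=0$ and $G'>0$. This includes additive Cox, proportional odds, frailty and accelerated failure time models. Time-varying components allow survival curves to cross. The function $G(te^y)/t$ is smooth up to $t=0$, and its $y$-derivative $e^yG'(te^y)$ is positive. Invert it on the bounded range of $\xi$, and extend the inverse smoothly with positive slope. Multiplying the inverse and $\xi$ by a constant gives Conditions 2 and 3.

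**Example 2** (Additive hazards). If $\lambda(t,\cdot)$ is additive, take $\eta(t,x)=\int_0^1\lambda(rt,x)\,dr$ and $g(t,c)=c$.

**Example 3** (Additive quantiles). Let $Q(y,x)$, $0\le y\le B$, be the conditional quantile at level $1-e^{-y}$. Suppose it is additive in $x$ and smooth in $y$, with $Q(0,\cdot)=0$ and $\partial_yQ\ge1/B$. Since $Q\{\Lambda(t,x),x\}=t$, Condition 2 holds with $a(t,c,x)=B\{1-Q(ct,x)/t\}$. This model has no index in general.

The same Algorithm 1 applies in all three examples, without being told which one holds.

## 5 Discussion

Threshold stratification, applied repeatedly to martingale residuals, gives minimax screening over additive threshold models. Marginal signals, eigenvalue conditions and a censoring model are all unnecessary. Theorem 4(c) shows that some structure on the failure time is necessary.

The results concern rates. The constants grow exponentially with $K^2$, the running times are polynomials of high degree, and we report no numerical study. The selection thresholds depend on $K$, although the ranking does not. Condition 2 excludes unbounded effects, and it need not hold for a Cox model whose hazard has time-varying coefficients. We have not determined the optimal rate under Condition 3 for arbitrary components when $\log p\ll n^{1/3}$.

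## Appendix: Proofs

A bound holds *with high probability* (w.h.p.) if, for each fixed $k$, its implied constant can be chosen to make the failure probability at most $e^{-kL}$. This property survives intersections of $e^{O(L)}$ events. By the Hoeffding and Azuma inequalities, an average of $n$ bounded martingale differences is $O(\epsilon)$ w.h.p. Under Condition 1, for bounded $\phi$,
$$E\Big\{\int_0^1\phi(t,X)\,dN(t)\,\Big|\,X\Big\}=\int_0^1\phi\pi\lambda\,dt. \tag{3}$$
The *weight* of a linear combination is the sum of its absolute coefficients.

**Proof of Proposition 1.** On the support of $X$, threshold indicators span the additive functions. Hence all $d_j(q)$ vanish exactly when $E[\{q(X)-Eq\}f(X)]=0$ for every additive $f$. For nonconstant $q(X)$, (b) with $c=Eq$ excludes this.

If (b) fails at $c$, consider the finitely many linear forms $f\mapsto\{q(x)-c\}f(x)$ with $q(x)\ne c$. No $f$ makes them all positive, so by the separating hyperplane theorem some convex combination of them is zero. Use its coefficients as the law of $X$. Taking $f=1$ gives $Eq=c$. Thus $q(X)$ is nonconstant and all $d_j(q)$ vanish. ∎

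The first lemma is the standard analysis of exponential weights.

**Lemma 1.** *Let $(\mathcal G_i)$ be a filtration, and let $h$ range over $e^{O(L)}$ indices. Suppose $r_i(h)$ is $\mathcal G_i$-measurable and $|r_i(h)|\le M\lesssim1$. Put $\bar r_i(h)=E\{r_i(h)\mid\mathcal G_{i-1}\}$. If $\sum_h\nu_i(h)\bar r_i(h)\le0$ for all $i$, then w.h.p. $\max_hn^{-1}\sum_i\bar r_i(h)\lesssim\epsilon$.*

*Proof.* Let $Z_i=\sum_h\exp\{\epsilon\sum_{l\le i}r_l(h)\}$. Hoeffding's lemma, applied to $r_i(h)$ with $h$ drawn from $\nu_i$, gives $E(Z_i\mid\mathcal G_{i-1})\le Z_{i-1}e^{\epsilon^2M^2/2}$. So $EZ_n\le e^{O(L)}$. Markov's inequality gives $\max_hn^{-1}\sum_ir_i(h)\lesssim L/(n\epsilon)=\epsilon$ w.h.p. Azuma's inequality and a union bound replace $r_i$ by $\bar r_i$. ∎

Our dictionaries are symmetric and $r_i$ is linear in $h$. The conclusion therefore extends, in absolute value, to all combinations of weight $O(1)$.

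**Lemma 2.** *With high probability over $\mathcal I_0$, the following holds for every $\varphi:[0,1]\times[0,B]\to\mathcal A$ such that $\varphi,\partial_t\varphi,\partial_c\varphi,\partial_t\partial_c\varphi$ are continuous with norm $O(1)$. There is a combination $\varphi^\circ$ of $\mathcal H$, of weight $O(1)$, with*
$$\sup_{t,c}|\varphi(t,c,x)-\varphi^\circ(t,c,x)|\le\rho(x),\qquad \rho\lesssim1,\qquad E\rho(X)\lesssim\epsilon.$$
*If the $j$th component of $\varphi$ is zero, then $\varphi^\circ$ does not use $\mathcal S_j$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\sup|F_n-F|>y)\le2e^{-2ny^2}$ (Massart, 1990). Hence w.h.p., for every feature and every interval, the empirical probability in $\mathcal I_0$ is within $O(\epsilon)$ of the true one. Call this event $\mathcal E$.

For $f\in\mathcal A$, define $f^\circ$ by replacing each $x_j$ with the largest $X_{ij}\le x_j$, $i\in\mathcal I_0$, or with $-\infty$ if there is none. Then $f^\circ$ is a combination of $\mathcal S$ of weight at most $\|f\|$. On $\mathcal E$, each open gap left by the sample values has probability $O(\epsilon)$. Summing the variation over the gaps gives $E|f-f^\circ|\lesssim\epsilon\|f\|$.

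Let $I_k$ and $J_l$ be the unions of the cells from the $k$th and the $l$th onwards. Taking differences in both arguments gives
$$\varphi(\lceil t\rceil,\lceil c\rceil)=\sum_{k,l}1_{I_k}(t)1_{J_l}(c)\varphi_{kl}.$$
The norm of $\varphi_{kl}$ is $O(1)$ if $k=l=1$, $O(1/n)$ if exactly one index is 1, and $O(1/n^2)$ otherwise. So $\sum\|\varphi_{kl}\|\lesssim1$. Replace each $\varphi_{kl}$ by $\varphi_{kl}^\circ$, and take $\rho=\sum|\varphi_{kl}-\varphi_{kl}^\circ|+O(1/n)$. ∎

**Lemma 3** (Energy inequality). *Assume Conditions 1 and 2, fix $x$, and let $\beta=K+K^2$. Let $\tilde\lambda:[0,1]\to[0,B]$ be measurable, and put $\tilde z(t)=t^{-1}\int_0^t\tilde\lambda$ and $\delta=z-\tilde z$. For every $s\in(0,1]$,*
$$\frac{\kappa e^{-\beta}}2\Big\{s\,\delta(s)^2+\int_0^s\delta^2dt\Big\}\le\int_0^se^{-\beta t}a(t,\tilde z,x)\,\pi\,(\lambda-\tilde\lambda)\,dt .$$

*Proof.* Suppress $x$, and let $V(t)=\int_{\tilde z(t)}^{z(t)}a(t,c)\,dc$. The function $a(t,\cdot)$ vanishes at $z$ and has slope at most $-1$. Hence, for either sign of $\delta$,
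$$V\ge\delta^2/2,\qquad a(t,\tilde z)\delta-V=\int_{\tilde z}^z\{a(t,\tilde z)-a(t,c)\}\,dc\ge\delta^2/2. \tag{4}$$

Both $z$ and $\tilde z$ are locally absolutely continuous on $(0,1]$. Differentiating $a(t,z)=0$ gives $\partial_ta+z'\partial_ca=0$ at $c=z$, so $|z'|\le K$ almost everywhere. Since $\int_{\tilde z}^z\partial_ca\,dc=-a(t,\tilde z)$,
$$V'=a(t,\tilde z)\,\delta'+\int_{\tilde z}^z(\partial_ta+z'\partial_ca)(t,c)\,dc .$$
The integrand vanishes at $c=z$ and is $\beta$-Lipschitz in $c$. The integral is therefore at most $\beta\delta^2/2\le\beta V$ in absolute value. Also $t\delta'=\lambda-\tilde\lambda-\delta$. With (4), this gives
$$(tV)'\le a(t,\tilde z)(\lambda-\tilde\lambda)-\delta^2/2+\beta tV .$$

Put $U=e^{-\beta t}tV$. It is nonnegative, has bounded derivative, tends to zero at zero, and satisfies
$$U'+e^{-\beta t}\delta^2/2\le e^{-\beta t}a(t,\tilde z)(\lambda-\tilde\lambda).$$
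Multiply by $\pi$ and integrate over $[0,s]$. By Fubini's theorem and $U\ge0$,
$$\int_0^s\pi U'\,dt=E\{U(Y\wedge s)\mid X=x\}\ge\pi(s)U(s).$$
The result follows from $\pi\ge\kappa$ and (4). ∎

**Proof of Theorem 1.** Let $\mathcal G_i$ be generated by $\mathcal I_0$ and the first $i$ subjects of $\mathcal I_1$. By (3),
$$\bar r_i(h)=E\int_0^1h(t,\zeta_i,X)\,\pi\,(\lambda-\lambda_i)\,dt.$$
Since $0\le\lambda\le B$, the choice of $\lambda_i$ makes $W_i(t,\zeta_i,x)(\lambda-\lambda_i)\le0$ pointwise. Lemma 1 therefore applies with $M=1+B$.

Apply Lemma 2 to $\varphi=e^{-\beta t}a$. For every grid time $s$, the function $1(t\le s)\varphi^\circ$ is a combination of $\mathcal H$ of weight $O(1)$. Thus w.h.p.
$$\frac1n\sum_iE\int_0^s\varphi^\circ(t,\zeta_i,X)\,\pi\,(\lambda-\lambda_i)\,dt\lesssim\epsilon .$$
Let $z_i=\Lambda_i/t$. On the $k$th time cell, $|z_i-\zeta_i|\le B/k$. Replacing $\varphi^\circ(t,\zeta_i,X)$ by $\varphi(t,z_i,X)$ therefore changes the left side by $O\{E\rho+(1+\log n)/n\}=O(\epsilon)$. Lemma 3 and Jensen's inequality now give
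$$sE(\hat z-z)^2(s,X)+E\int_0^s(\hat z-z)^2dt\lesssim\epsilon .$$
We have $|\hat S-S|\le t|\hat z-z|$, and $\hat S-S$ is $B$-Lipschitz in $t$. This proves the first claim, including at times off the grid.

For $\hat z^{(j)}$, apply Lemma 2 to $e^{-\beta t}a_{-j}$, where $a_{-j}$ is $a$ with its $j$th component set to zero. Restoring that component before applying Lemma 3 adds at most $B\theta_j$. A union bound over $j$ shows that all the claims hold w.h.p. ∎

**Proof of Theorem 2 and Corollary 1.** By Hoeffding's inequality, w.h.p. $\hat D_j=\|\hat z^{(j)}-\hat z\|_2^2+O(\epsilon)$ for all $j$. Theorem 1 and the triangle inequality give
$$\hat D_j\lesssim\theta_j+\epsilon,\qquad\|\hat z^{(j)}-z\|_2^2\lesssim\hat D_j+\epsilon. \tag{5}$$
The function $\int_0^1\exp\{-t\hat z^{(j)}(t,x)\}\,dt$ depends only on $x_{-j}$. Using it as $m$ shows that $v_j\le\|\hat z^{(j)}-z\|_2$. This proves the theorem, and both inclusions in the corollary follow.

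For the size bound, the fundamental theorem of calculus gives
$$\theta_j\le\|a_j(0,0)\|+\int\|\partial_ta_j(t,0)\|\,dt+\int\|\partial_ca_j(0,c)\|\,dc+\iint\|\partial_t\partial_ca_j\|\,dt\,dc.$$
Hence $\sum_j\theta_j\le2K(1+B)$, and at most $2K(1+B)/\epsilon$ features have $\theta_j\ge\epsilon$. ∎

Under Condition 3, we have $1\le\partial_cg\le K$ and $a(t,c,x)=g(t,z)-g(t,c)$. Taylor's theorem gives
$$z(t,x)=c+\frac{a(t,c,x)}{\partial_cg(t,c)}+O\{(z-c)^2\}. \tag{6}$$

**Lemma 4.** *Under Conditions 1–3, w.h.p. $|\hat\Theta(\omega)-\Theta(\omega)|\lesssim\epsilon$ simultaneously for any given family of $e^{O(L)}$ contrasts.*

*Proof.* Define the $\mathcal A$-valued map $\Psi(t,c)=c+t\,\partial_ta(t,c)/\partial_cg(t,c)$. Since $\lambda=z+tz'$, we have $\lambda(t,x)=\Psi(t,z,x)$ for almost every $t$. By Taylor's theorem and (6),
$$\lambda(t,x)=\Big(\Psi+\partial_c\Psi\cdot\frac a{\partial_cg}\Big)(t,c,x)+O\{(z-c)^2\}.$$
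Each of $\Psi$, $\partial_c\Psi$ and $a/\partial_cg$ satisfies the hypotheses of Lemma 2, because $\eta$ is $C^2$ and $g$ is $C^4$. Hence some combination $\varphi$ of $\mathcal H_2$, of weight $O(1)$, satisfies
$$|\lambda(t,x)-\varphi(t,\hat z,x)|\lesssim(\hat z-z)^2+\rho(x),$$
with $\rho$ bounded and $E\rho\lesssim\epsilon$. Theorem 1 and Hoeffding's inequality give, w.h.p.,
$$\frac1n\sum_{i\in\mathcal I_2}\int_0^1|\lambda(t,X_i)-\varphi(t,\hat z,X_i)|\,dt\lesssim\epsilon. \tag{7}$$

Let $\mathcal G_i$ be generated by $\mathcal I_0$, $\mathcal I_1$, all features in $\mathcal I_2$, and the first $i$ outcomes in $\mathcal I_2$. In Algorithm 2, $\bar r_i(h)=\int\omega_ih(1-w_i\pi)\,dt$. Since $\pi\ge\kappa$, the choice of $w_i$ makes $\omega_iW_i(1-w_i\pi)\le0$. Lemma 1, applied to the combination $\varphi$, and (7) yield
$$\Big|\frac1n\sum_i\int_0^1\omega_i(1-w_i\pi)\lambda\,dt\Big|\lesssim\epsilon .$$
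By (3) and Azuma's inequality, $\hat\Theta(\omega)=n^{-1}\sum_i\int\omega_iw_i\pi\lambda\,dt+O(\epsilon)$ w.h.p. Combine the last two bounds and take a union over the contrasts. ∎

**Proof of Theorem 3.** For a feature $j$ and a grid time $s$, write
$$c(x)=\lceil\hat z^{(j)}(s,x)\rceil,\qquad\gamma(c)=1/\partial_cg(s,c),\qquad\varrho_j(s)=sE(\hat z^{(j)}-z)^2(s,X).$$
The function $t(\hat z^{(j)}-z)^2$ is $3B^2$-Lipschitz in $t$. Hence
$$n^{-1}\sum_s\varrho_j(s)\le\|\hat z^{(j)}-z\|_2^2+O(1/n). \tag{8}$$

*Step 1: removing the other features.* By (6),
$$z(s,x)=\{c+\gamma(c)a_{-j}(s,c,x)\}+\gamma(c)\eta_j(s,x_j)+O\{(z-c)^2\},\qquad c=c(x).$$
Apply Lemma 2 to the term in braces, regarded as constant in $t$. Up to an error of mean $O(\epsilon)$, it is a combination of weight $O(1)$ of the functions in the first constraint of (2). Apply Hoeffding's inequality to the absolute errors. Then w.h.p., for all $j,s$ and all feasible $\omega$,
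$$\langle\omega,\Lambda(s,\cdot)\rangle=s\langle\omega,\gamma(c)\eta_j(s,\cdot)\rangle+O\{\epsilon+\varrho_j(s)\}. \tag{9}$$
The left side is $\Theta(\omega1_{[0,s]})$, and $|\gamma\eta_j|\le\theta_j$. Lemma 4, (5), (8) and Theorem 1 now give $\hat D_j^+\lesssim\theta_j+\epsilon$.

*Step 2: a feasible contrast.* Condition on $\mathcal I_0$ and $\mathcal I_1$. For each $(j,s)$, choose $f\in\mathcal F_j$ with $E|\eta_j(s,X_j)-Kf(X_j)|\le\alpha_j$. Put
$$\bar f=f(X_j)-E\{f(X_j)\mid X_{-j}\},\qquad\omega^*=\tfrac12\{\operatorname{sgn}\bar f-E(\operatorname{sgn}\bar f\mid X_{-j})\}.$$
Then $|\omega^*|\le1$, $E(\omega^*\mid X_{-j})=0$ and $E(\omega^*f\mid X_{-j})=\frac12E(|\bar f|\mid X_{-j})\ge0$. As $\hat z^{(j)}$ depends only on $x_{-j}$, the vector $\{\omega^*(X_i)\}$ satisfies (2) in expectation with $4\epsilon$ replaced by zero.

There are at most $2(np)^4\le2e^{4L}$ constraints over all $(j,s)$. By Hoeffding's inequality, each fails with probability at most $2e^{-8L}$. So all these vectors are feasible outside an event of probability $4e^{-4L}\le e^{-L}/2$. On a further event of high probability, the maximizer $\omega=\omega^{j,s,f}$ satisfies
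$$\langle\omega,f\rangle\ge\langle\omega^*,f\rangle\ge\tfrac12E|\bar f|-O(\epsilon). \tag{10}$$

*Step 3: the unknown link.* A nonnegative sequence $y_1,\dots,y_n$ is a nonnegative combination of indicators of runs, with weight $y_1+\sum_l(y_{l+1}-y_l)_+$. To see this, split each of its upper level sets into maximal runs. The function $\gamma$ is $K$-Lipschitz with values in $[1/K,1]$. Thus $\gamma(\lceil\cdot\rceil)-1/K$ is a nonnegative combination of indicators of grid intervals, of weight at most $1+KB$.

The second constraint of (2) now gives $K\langle\omega,\gamma(c)f\rangle\ge\langle\omega,f\rangle-O(\epsilon)$. With (10) and Hoeffding's inequality for $|\eta_j-Kf|$,
$$\langle\omega,\gamma(c)\eta_j(s,\cdot)\rangle\ge\tfrac12E|\bar f|-\alpha_j-O(\epsilon).$$
Let $\sigma_j(s)=E|\eta_j(s,X_j)-E\{\eta_j(s,X_j)\mid X_{-j}\}|$. Then $\sigma_j(s)\le KE|\bar f|+2\alpha_j$. Use (9) and Lemma 4, average over $s$, and apply (8) and (5). This gives
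$$n^{-1}\sum_ss\,\sigma_j(s)\lesssim\hat D_j^++\alpha_j+\epsilon .$$

*Step 4: passing to RMST.* We have $S(s,x)=\exp[-s\,g^{-1}\{s,\eta(s,x)\}]$. The inverse in $c$, extended as a constant beyond each end of its domain, is 1-Lipschitz. Replacing $\eta_j$ by its conditional mean therefore gives a function of $X_{-j}$ within $s\sigma_j(s)$ of $S(s,X)$ in $L^1$. Since $|\mu-n^{-1}\sum_sS(s,\cdot)|\le1/n$,
$$u_j\le n^{-1}\sum_ss\,\sigma_j(s)+1/n.$$
Choose the constants so that the high-probability events fail with total probability at most $e^{-L}/2$. ∎

**Proof of Corollary 2.** By Theorem 3, it suffices to construct $\mathcal F_j$ with $\alpha_j\lesssim\epsilon$ on the event $\mathcal E$ of Lemma 2. The running time is polynomial in $n$, $p$ and $\max_j|\mathcal F_j|$.

(a) Round each $b$ to a multiple of $1/n$. Replace each half-line by the half-line starting at its smallest sample value in $\mathcal I_0$, or by the empty set if it has none. Truncate the sum to $[-1,1]$. This produces at most $\{(2n+1)D(n+2)\}^D$ functions, with $L^1$ error $O(D\epsilon)$. We may therefore take $L\asymp\log(np)$.

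(b) Let $m=\lceil n^{1/3}\rceil$, and use as knots the order statistics of ranks $\lceil ln/m\rceil$, $1\le l\le m$. Here the brackets denote integer ceilings. Each open gap has probability at most $1/m+O(\epsilon)$. As in Lemma 2, $\eta_j(t,\cdot)/K$ is within $1/m+O(\epsilon)$ in $L^1$ of a step function on these knots with norm at most 1.

Write that step function as a difference of two nondecreasing step functions with values in $[0,1]$, and round both down to multiples of $1/m$. This adds an error of at most $1/m$ and leaves at most $\binom{2m+1}{m}^2\le16^m$ functions. Take $L=\max\{\log(np),3m\}$, so that $1/m\le\epsilon$. If $\log p\ge n^{1/3}$, then $16^m\le16p^3$. ∎

**Proof of Corollary 3.** We have $S=\hat S(1+\hat\Lambda-\Lambda)+O\{(\hat z-z)^2\}$. Also
$$\int_0^1\hat S\Lambda\,dt=\int_0^1\lambda(t,x)\int_t^1\hat S(r,x)\,dr\,dt.$$
Lemma 4, Theorem 1 and Hoeffding's inequality give $\hat m(\chi)=n^{-1}\sum_i\chi(X_i)\mu(X_i)+O(\epsilon)$ w.h.p. for all $\chi$. A further application of Hoeffding's inequality replaces this average by its expectation. ∎

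**Proof of Theorem 4.** For (a), (b) and the estimation bound, we use the second moment method for sparse alternatives, as in Ingster, Tsybakov and Verzelen (2010).

Let $X$ be uniform on $\{-1,1\}^p$, and let $C=1$. For a function $\vartheta$ with $|\vartheta|\le1/2$, let $P_\vartheta$ be the model
$$S(t,x)=1-t\{1+\vartheta(x)\}/2,\qquad0\le t\le1 .$$
Condition 1 holds with $B=3$ and $\kappa=1/4$, and $\mu=(3-\vartheta)/4$. The likelihood ratio of one observation against $P_0$ is $1+(2\Delta-1)\vartheta(X)$. The likelihood ratios $\mathcal L_\vartheta$ of the whole sample therefore satisfy
$$E_0(\mathcal L_\vartheta\mathcal L_{\vartheta'})=\{1+E(\vartheta\vartheta')\}^{3n}. \tag{11}$$

Put $g_0(t,c)=2(1-e^{-tc})/t-1$, so that $g_0(t,z)=\vartheta$. This function is smooth, and $\partial_cg_0\ge2e^{-3}$. Suppose $\vartheta=\xi/b$, where $\xi$ and $b\ge1$ are additive with bounded norms. Then Condition 2 holds with $a=e^3(\xi-bg_0)$. If $b=1$, Condition 3 holds too. Here $x_j$ is represented in $\mathcal A$ as $2\cdot1(x_j\ge0)-1$. Let $\delta^2=\log p/(12n)$, so that $\delta<1/2$ and $e^{3n\delta^2}=p^{1/4}$.

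*Part (b).* Choose $j_0$ with $P_0(j_0\in\tilde{\mathcal M})\le p^{-1/2}$, and take $\vartheta=\delta x_{j_0}$. Then $u_{j_0}=\delta/4$. By (11) and the Cauchy–Schwarz inequality, $P_\vartheta(j_0\in\tilde{\mathcal M})\le p^{-1/8}$.

*Part (a).* Let $k=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$. Take $k$ disjoint blocks of $m=\lfloor p/(2k)\rfloor$ features. At least $p/2$ features remain, so one of them, $j_0$, has $P_0(j_0\in\tilde{\mathcal M})\le2p^{-1/2}$. Let $\mathcal J$ contain one feature from each block, chosen independently and uniformly. Put
$$\xi_{\mathcal J}=\delta\sum_{l\in\mathcal J}x_l,\qquad\vartheta_{\mathcal J}=\frac{\xi_{\mathcal J}}{2+x_{j_0}}.$$
Then $0\le E(\vartheta_{\mathcal J}\vartheta_{\mathcal J'})\le\delta^2|\mathcal J\cap\mathcal J'|$. By (11), the likelihood ratio of the mixture over $\mathcal J$ has second moment at most
$$E\,p^{|\mathcal J\cap\mathcal J'|/4}\le(1+p^{1/4}/m)^k\to1,$$
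because $k/m=O(n/p)=O(p^{-1/2})$. The mixture thus approaches $P_0$ in total variation. For some $\mathcal J$, the probability of selecting $j_0$ tends to zero. For every $\mathcal J$, Khintchine's inequality gives
$$u_{j_0}=\tfrac1{12}E|\xi_{\mathcal J}|\gtrsim\delta\sqrt k\ge\sqrt\delta/2 .$$

*Estimation.* The same second moment bound holds for $\vartheta=\xi_{\mathcal J}$, which satisfies Condition 3. Its RMST is at squared distance $k\delta^2/16\ge\delta/64$ from that of $P_0$. No function is at squared distance less than $\delta/256$ from both. Hence, under $P_0$ or one of these alternatives, the squared error is at least $\delta/256$ with probability at least $1/2-o(1)$.

*Part (c).* We combine the constructions of Tsiatis (1975) and Robins and Ritov (1997). Let $X_1$ be uniform on $(0,1)$, and let the other features be independent fair signs. Divide $(0,1)$ into $9n^2p$ equal cells with independent fair labels 0 or 1. Choose $j_0$ uniformly from $\{2,\dots,p\}$. Given $X$, let $T$ and $C\in\{0,1\}$ be independent, with the following laws for $t\le1$.

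| Stratum | $S(t,x)$ | $P(C=0\mid X)$ | $\mu(x)$ |
|---|---|---|---|
| $x_{j_0}=1$, label 1 | $e^{-t}$ | $0$ | $1-1/e$ |
| $x_{j_0}=1$, label 0 | $1$ | $1/2$ | $1$ |
| $x_{j_0}=-1$ | $(2e^{-t}+1)/3$ | $1/4$ | $1-2/(3e)$ |

For every labelling, Condition 1 holds and $u_{j_0}\ge1/(6e)$. The law of $(Y,\Delta)$ in the third row is the average of its laws in the first two. With probability at least $1-1/p$, all subjects fall in different cells. Given that event, and after averaging over the labels, the data are independent of $j_0$. The average probability of selecting $j_0$ is therefore at most $p^{1/2}/(p-1)+1/p\to0$. Some fixed labelling and $j_0$ satisfy the same bound. ∎
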